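\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RB}{\mathcal{R}_B}
\newcommand{\RF}{\mathcal{R}_F}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cir}{circ}
\DeclareMathOperator{\len}{length}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumptions}[thm]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[When does some prior satisfy the Bernstein--von Mises theorem?]{When Does Some Prior Satisfy the Bernstein--von Mises Theorem in a High Dimensional Nonlinear Inverse Problem?}
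\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a class of nonlinear inverse problems with $d$ unknowns and noise level $n^{-1/2}$, we prove that a prior satisfying the Bernstein--von Mises theorem exists if and only if an explicit vector field has asymptotically vanishing circulation. The prior is arbitrary and may depend on $n$. For the finite difference inverse medium problem in the plane, the smallest error attainable by a posterior is of order $\min(1,\sqrt{d^3/n})$, whereas the smallest error attainable by any procedure is of order $\min(1,\sqrt{d^2/n})$. Hence for $d^2\ll n\lesssim d^3$ efficient Gaussian uncertainty quantification is possible, but no prior delivers it. This remains true when total variation is weakened to the Kolmogorov distance over half-spaces.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Aim}
The Bernstein--von Mises (BvM) theorem is the usual reason for trusting Bayesian error bars. In a regular model of fixed dimension, with true parameter $f_0$ and Fisher information $n\mathcal I_{f_0}$, it gives
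\begin{equation}\label{eq:bvm}
d_{TV}\Big(\Pi(\cdot\,|Y_n),\,N\big(\bar f_n,\,n^{-1}\mathcal I_{f_0}^{-1}\big)\Big)\longrightarrow 0
\end{equation}
in probability, where $\bar f_n$ is an efficient centring \cite{vdV}. Any reasonable prior then does as well as the best frequentist method.

When an inverse problem for a partial differential equation is discretised, the number $d$ of unknowns grows as the mesh is refined, and \eqref{eq:bvm} eventually breaks down. There are three possible reasons. The data may be too noisy for any method to reproduce the normal law in \eqref{eq:bvm}. The prior may be badly chosen. Or the normal law may be reproducible from the data and yet be far from every posterior. A growth condition on $d$ for a given class of priors, even a sharp one, cannot tell these apart.

The aim of this paper is to decide when \emph{some} prior satisfies \eqref{eq:bvm}. We shall see that the third possibility occurs in a standard elliptic problem, over a polynomially wide range of noise levels.

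\subsection{Relevant Literature and Contribution}
BvM theorems in growing dimension go back to Ghosal \cite{G99,G00}. Our starting point is the paper of Lu \cite{Lu}, who considered nonlinear forward maps $G:\R^d\to\R^d$ with degree of ill-posedness $\sigma(d)$. He proved \eqref{eq:bvm} for regular priors when $\sigma(d)^2\sqrt{d^3/n}\to0$, up to logarithms, and raised the question of the sharp growth condition. For his main example, an inverse medium problem, the theorem is stated under the condition $n^{-1/2}d^3\log d\to0$.

Katsevich \cite{K1} later lowered the usual requirement $d^3\ll n$ to $d^2\ll n$, up to a model dependent factor, for generalised linear and multinomial models. This closed an apparent gap between the Bayesian and the frequentist theory in those models. Related bounds for the Laplace approximation are in \cite{HK,KGB,KS}. The lower bounds we know of, such as \cite{PS,K2}, concern specified priors. For the continuum medium problem, Nickl \cite{Nickl} proved a BvM theorem in a weak topology with smoothing priors.

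Ritov et al.\ \cite{Ritov} collect high dimensional examples where Bayes procedures perform poorly. These involve natural priors, stopping rules, or a limitation common to all plug-in estimators, and several are repaired by tailored priors. Closest to the mechanism found here is the second order theory in fixed dimension. There the $O(n^{-1})$ bias \cite{Box,Firth} can be removed by a smooth prior only if a system of differential equations is integrable; see Hartigan \cite{Hartigan} and Sakai, Matsuda and Kubokawa \cite{SMK}. The underlying fact is that Bayes corrections are gradients \cite{Brown}. In fixed dimension this has no bearing on \eqref{eq:bvm}.

We show that in high dimension non-integrability obstructs \eqref{eq:bvm} itself, that no prior escapes it however rough or dependent on $n$, and that within our class of models it is the only obstruction (Theorem \ref{thm:main}). We then determine both minimax errors in Lu's inverse medium problem (Theorem \ref{thm:medium}). The outcome is as follows.
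\begin{center}
\begin{tabular}{ll}
\hline
$n\gg d^3$ & ordinary product priors satisfy \eqref{eq:bvm};\\
$d^2\ll n\lesssim d^3$ & an explicit sampler satisfies \eqref{eq:bvm}, and no posterior does;\\
$n\lesssim d^2$ & no procedure satisfies \eqref{eq:bvm}.\\
\hline
\end{tabular}
\end{center}
These statements are uniform over the true medium. When $n\ll d^3$, every sequence of priors on nonnegative media also fails at a generic fixed smooth medium (Theorem \ref{thm:smooth}).

Our setting is that of \cite{Lu}, with Gaussian noise and as many observations as unknowns. The impossibility results concern the whole posterior, or all its one dimensional marginals at once. They do not exclude a BvM theorem for one fixed functional or in a weak topology as in \cite{Nickl}.

\subsection{Structure}
Section \ref{sec:setup} gives the assumptions and the general criterion, which is proved in Section \ref{sec:proof}. Section \ref{sec:medium} treats the inverse medium problem.

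\subsection{Notations}
The Euclidean, operator and Hilbert--Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\HS}$. The Laplacian $\Delta$ acts componentwise, and $H_\#P$ is the image of a measure $P$ under a map $H$. We put $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ over Borel sets, and let $d_K(P,Q)$ be the same supremum over half-spaces. The letters $c,C$ denote positive constants independent of $d$ and $n$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\section{Set-up}\label{sec:setup}
Let $G:\F\to\D$ be a $C^2$ diffeomorphism between open subsets of $\R^d$, with inverse $H$. We observe
\[
Y_n=G(f_0)+n^{-1/2}\eta,\qquad \eta\sim N(0,I),
\]
where $f_0$ belongs to a compact set $\Theta\subset\F$. Write $X=G(\Theta)$ and $x=G(f_0)$. As in \cite{Lu}, the normal law in \eqref{eq:bvm} is
\[
\Gamma_{f_0}=N(\bar f_n,n^{-1}\Sigma),\qquad \bar f_n=f_0+\nabla H(x)(Y_n-x),\qquad \Sigma=\nabla H(x)\nabla H(x)^T .
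\]
A \emph{procedure} is a Markov kernel $K$, which assigns a probability measure $K(Y_n)$ on $\R^d$ to the data. A \emph{prior} is any Borel probability measure $\Pi$ on $\F$. We compare
\begin{align*}
\RF&=\inf_K\sup_{f_0\in\Theta}\E_{f_0}\,d_{TV}\big(K(Y_n),\Gamma_{f_0}\big),\\
\RB&=\inf_\Pi\sup_{f_0\in\Theta}\E_{f_0}\,d_{TV}\big(\Pi(\cdot\,|Y_n),\Gamma_{f_0}\big).
\end{align*}
Clearly $\RF\le\RB$. The central object is the vector field
\[
V(u)=-\nabla H(u)^{-1}\Delta H(u),\qquad u\in\D .
\]
Outside $\D$ we let $V=0$ and let $H$ be a fixed point of $\F$.

\begin{assumptions}\label{as:G}
There are $L_1,L_2>0$, possibly depending on $d$, such that whenever $x\in X$ and $|u-x|\le 1/(2L_1)$, we have $u\in\D$ and
\begin{itemize}
\item[(A1)] $\|\nabla H(x)^{-1}\nabla H(u)-I\|_{\HS}\le L_1|u-x|$;
\item[(A2)] $|V(u)-V(x)|+\big|\nabla H(x)^{-1}\big(\Delta H(u)-\Delta H(x)\big)\big|\le L_2|u-x|$.
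\end{itemize}
For the construction of priors we also assume:
\begin{itemize}
\item[(A3)] any $x,x'\in X$ are joined by a curve in $X$ of length at most $\Lambda|x-x'|$, where $\Lambda\ge1$ is a fixed constant.
\end{itemize}
\end{assumptions}

\begin{rem}
These conditions are invariant under affine changes of the parameter $f$. For this reason the degree of ill-posedness does not appear separately.
\end{rem}

A formal calculation explains the role of $V$. Draw $u$ from $N(Y_n+n^{-1}b,n^{-1}I)$ for some vector $b$. Counting both the noise and the draw, $u-x$ has covariance $2n^{-1}I$. If the quadratic Taylor term concentrates at its mean, then
\[
H(u)\approx f_0+\nabla H(x)(u-x)+n^{-1}\Delta H(x).
\]
So $H(u)$ has approximately the law $\Gamma_{f_0}$ when $b=V(x)$. A smooth prior density $e^{\Phi}$ for $u$ produces $b\approx\nabla\Phi(x)$, and a gradient integrates to zero along closed curves. Accordingly, for a closed rectifiable curve $\gamma$ of positive length, let
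\[
\cir(\gamma)=\frac1{\len(\gamma)}\Big|\oint_\gamma\langle V(u),du\rangle\Big| .
\]
With the convention $\sup\emptyset=0$, define
\[
\kappa_n=\frac1{\sqrt n}\sup_{\gamma\subset X}\cir(\gamma),\qquad
\omega_n=L_1\sqrt{\frac dn}+L_2\frac{\sqrt d}{n}.
\]
Finally, let $K^*(Y_n)$ be the conditional law given $Y_n$ of
\begin{equation}\label{eq:Kstar}
H\big(Y_n+n^{-1}V(Y_n)+n^{-1/2}\xi\big),\qquad \xi\sim N(0,I).
\end{equation}
This is the randomise-then-optimise construction \cite{RTO} with a bias correction. It can also be read as the posterior for the data dependent prior $e^{\langle V(Y_n),u\rangle}du$. See \cite{Sweeting} for data dependent priors in fixed dimension and \cite{KZ} for bias reduction in Gaussian shift models.

\begin{thm}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. There are universal $c,C>0$ such that the following hold.
\begin{itemize}
\item[(i)] $\RF\le C\omega_n$, and $K^*$ achieves this bound.
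\item[(ii)] $\RB\ge c\min(1,\kappa_n)-C\omega_n$. Moreover $\RB\to1$ along any sequence of models with $\omega_n\to0$ and $\kappa_n\to\infty$.
\item[(iii)] If {\rm(A3)} holds, then $\RB\le C_\Lambda(\kappa_n+\omega_n)$, with $C_\Lambda$ depending only on $\Lambda$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:iff}
Let Assumptions \ref{as:G} hold with $\omega_n\to0$. Then there is a sequence of priors satisfying the BvM theorem uniformly on $\Theta$ if and only if $\kappa_n\to0$.
\end{cor}

\begin{rem}
The criterion is not caused by the choice of centring. Parts (ii) and (iii) also hold if $\bar f_n$ is replaced by the maximum likelihood estimator $H(Y_n)$; see Remark \ref{rem:mle}. Some uniformity in $f_0$ is indispensable, since $\kappa_n=0$ when $\Theta$ is a single point.
\end{rem}

\begin{rem}
What matters is the circulation of $V$, and not its size. Let $\F=\D=\R^d$, $d\ge3$, and let $X$ be the closed unit ball.

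For $H(u)=(u_1+|u''|^2,u'')$, with $u=(u_1,u'')$, the field $V=(-2(d-1),0)$ is large but constant. We may take $L_1,L_2\lesssim1$, so some prior satisfies the BvM theorem as soon as $d/n\to0$.

Now write $u=(u',u'')\in\R^2\times\R^{d-2}$, let $J$ be the rotation of $\R^2$ by a right angle, and take $H(u)=(u'+|u''|^2Ju',u'')$. Then $L_1\lesssim1$, $L_2\lesssim d$ and $|V|\lesssim d$ on $X$. On the circle $|u'|=1$, $u''=0$ we have $V=-2(d-2)(Ju',0)$, so $\kappa_n\asymp d/\sqrt n$. In the range $n\gg d^{3/2}$, the procedure $K^*$ always succeeds, while a successful prior exists only if $d^2/n\to0$. Thus the threshold $d^2\ll n$ of \cite{K1} can be binding for every prior, even in a well-posed polynomial model.
\end{rem}

\section{Proof of the Main Result}\label{sec:proof}
Replacing $G$ by $\sqrt n\,G$ changes $(n,V,L_1,L_2)$ into $(1,V/\sqrt n,L_1/\sqrt n,L_2/n)$ and leaves $\kappa_n$, $\omega_n$, $K^*$ and the risks unchanged. In this section we therefore take $n=1$ and drop it from the notation. We may assume that $\omega=(L_1+L_2)\sqrt d$ is below a small constant, since otherwise the three bounds are trivial.

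\subsection{Lemmas}
The first lemma makes the formal calculation rigorous. It uses the Gaussian change of variables in the form going back to Ramer \cite{Ramer}.

\begin{lem}\label{lem:shift}
Let $f_0\in\Theta$ and $a=V(x)$. Then $|a|\le dL_1$, and for $0\le t\le1$,
\[
\E_{f_0}\,d_{TV}\Big(H_\#N(Y+ta,I),\ N\big(\bar f+(1-t)\Delta H(x),\Sigma\big)\Big)\lesssim\omega .
\]
\end{lem}

\begin{proof}
Put $\varrho=1/(2L_1)\ge\sqrt d/(2\omega)$ and
\[
R(z)=\nabla H(x)^{-1}\big(H(x+z)-H(x)\big)-z,\qquad |z|\le\varrho .
\]
Extend $R$ to $\R^d$ by composing it with the projection onto this ball. By (A1), $R$ is $\frac12$-Lipschitz and $\|\nabla R(z)\|_{\HS}\le L_1|z|$ almost everywhere. In particular $|\partial_k^2R(0)|\le L_1$ for each $k$, so $|a|=|\Delta R(0)|\le dL_1\le\omega\sqrt d$.

Inside the ball, $\Delta R(z)=-(I+\nabla R(z))V(x+z)$. Hence (A2) gives $|\Delta R(z)+a|\le L_2|z|$ and
\[
|\nabla R(z)a|=\big|\Delta R(z)+a+(I+\nabla R(z))(V(x+z)-a)\big|\le2L_2|z| .
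\]
Integrating along a segment, we get $|R(ta)|\le L_2|a|\le\omega^2$.

We claim that for $\xi\sim N(0,I)$ and $s\in\{1,2\}$,
\begin{equation}\label{eq:conc}
\E\big|R(ta+\sqrt s\,\xi)+\tfrac s2a\big|^2\lesssim\omega^2 .
\end{equation}
Let $\bar R(r)$ be the mean of $R$ over the sphere of radius $r$ about $ta$. For $r\le\varrho/2$, Green's formula expresses $\bar R(r)-R(ta)$ as $r^2/(2d)$ times a weighted average of $\Delta R$ over the enclosed ball. Thus
\[
\Big|\bar R(r)+\frac{r^2}{2d}a\Big|\le\omega^2+\frac{r^2}{2d}L_2(r+|a|).
\]
For $r>\varrho/2$ the left side is at most $\omega^2+r+r^2|a|/d$. Take $r=\sqrt s|\xi|$, which exceeds $\varrho/2$ with probability at most $e^{-cd/\omega^2}$. Averaging gives $|\E R(ta+\sqrt s\xi)+sa/2|\lesssim\omega$. By the Gaussian Poincar\'e inequality, the sum of the variances of the components of $R(ta+\sqrt s\xi)$ is at most
\[
s\,\E\|\nabla R(ta+\sqrt s\xi)\|_{\HS}^2\le sL_1^2(|a|^2+sd)\lesssim\omega^2.
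\]
This proves \eqref{eq:conc}.

The map $S(z)=z+R(z)$ is a bi-Lipschitz bijection of $\R^d$. Fix $\eta$. At the point $z=\eta+ta+\xi$, the measure $(S^{-1})_\#N(\eta+(t-1)a,I)$ has density $\phi(\xi+R(z)+a)\det(I+\nabla R(z))$, where $\phi$ is the standard normal density. After Gaussian integration by parts, the relative entropy of $N(\eta+ta,I)$ with respect to this measure equals
\[
\E_\xi\Big[\tfrac12|R(z)+a|^2+\tr\nabla R(z)-\log\det(I+\nabla R(z))\Big].
\]
Since $\|\nabla R\|\le\frac12$, the power series of the logarithm bounds the last two terms together by $\|\nabla R(z)\|_{\HS}^2$. On averaging over $\eta$ we have $z\sim N(ta,2I)$. So \eqref{eq:conc} and Pinsker's inequality yield
\[
\E\,d_{TV}\big(S_\#N(\eta+ta,I),N(\eta+(t-1)a,I)\big)\lesssim\omega .
\]
Apply the map $w\mapsto f_0+\nabla H(x)w$ to both measures. It sends $S(z)$ to $H(x+z)$ unless $|z|>\varrho$, an event of probability $O(\omega)$. As $\nabla H(x)a=-\Delta H(x)$, the lemma follows.
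\end{proof}

The next lemma is the obstruction. The gradient formula for posterior means cannot simply be integrated along a curve, because the BvM property gives no control on an exceptional set of data, and the gradient could be very large there. We use medians and Gaussian concentration to avoid that set.

For a probability measure $\rho$ on $\R^d$ put
\[
m(y)=\int e^{-|y-u|^2/2}\rho(du),\qquad P_y(du)=m(y)^{-1}e^{-|y-u|^2/2}\rho(du).
\]
Let $\nu_x=N(x,I)$. Let $\beta(P,Q)$ be the supremum of $|\int \psi(\langle e,u\rangle)(P-Q)(du)|$ over unit vectors $e$ and $1$-Lipschitz functions $\psi$ that vanish outside an interval of length $2$. Integration by parts gives $\beta\le2d_K\le2d_{TV}$.

\begin{lem}\label{lem:circ}
Let $\rho$ be arbitrary, let $\gamma$ be a closed rectifiable curve, and let $a$ be a continuous vector field on $\gamma$ with $|a(x)-a(x')|\le\lambda\le1$ whenever $|x-x'|\le1$. Put $\kappa=|\oint_\gamma\langle a,du\rangle|/\len(\gamma)$.
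\begin{itemize}
\item[(i)] Suppose that for each $x\in\gamma$ there is a Borel set $S_x$ with $\nu_x(S_x)\ge\frac12$ and
\[
\beta\big(P_y,N(y+a(x),I)\big)\le\delta\qquad\text{for all }y\in S_x .
\]
Then $\min(1,\kappa)\le C(\delta+\lambda)$, with $C$ universal.
\item[(ii)] Let $0<\alpha<1$ and $k\ge0$. Suppose that for each $x\in\gamma$ there is a Borel set $S_x$ with $\nu_x(S_x)\ge\alpha$ and
\[
P_y\big(\langle e,u-y-a(x)\rangle\ge-k\big)\ge\alpha\qquad\text{for all }y\in S_x,\ |e|=1 .
\]
Then $\kappa\le C_\alpha(1+k)$, with $C_\alpha$ depending only on $\alpha$.
\end{itemize}
\end{lem}

\begin{proof}
In case (i) set $\alpha=\frac12$ and assume, as we may, that $\delta+\lambda$ is small. Let $s_\alpha=2+2\sqrt{\log(8/\alpha^2)}$. Fix $x,x'\in\gamma$ with $|x-x'|\le1$, and write $a=a(x)$, $a'=a(x')$.

\emph{Step 1.} We show that if $y\in S_x$, $y'\in S_{x'}$ and $|y-y'|\le s_\alpha$, then
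\begin{equation}\label{eq:two}
D:=\log m(y')-\log m(y)-\langle a,y'-y\rangle\ge-\eps ,
\end{equation}
where $\eps=C(\delta+\lambda)$ in case (i) and $\eps=C_\alpha(1+k)$ in case (ii). Write $y'-y=se$ with $|e|=1$, $s\ge0$, and put $v=\langle e,u-y-a\rangle$. By definition,
\begin{equation}\label{eq:tilt}
\exp(D)\,P_{y'}(du)=\exp(sv-s^2/2)\,P_y(du).
\end{equation}
In case (ii), integration gives $\exp(D)\ge\alpha\exp(-sk-s^2/2)$, as required. In case (i), integrate $\psi(v)=(1-|v|)_+$ against \eqref{eq:tilt}. The function $\psi(v)\exp(sv-s^2/2)$ is a bounded multiple of a test function for $\beta$. With $c_s=\E\psi(s+Z)\ge c$, where $Z\sim N(0,1)$, we obtain
\[
\exp(D)\big(c_s+O(\delta+\lambda)\big)=c_s+O(\delta).
\]
This proves \eqref{eq:two}.

\emph{Step 2.} For each $x\in\gamma$ let $F_x(y)=\log m(y)-\langle a(x),y-x\rangle$, and fix a median $\mu(x)$ of $F_x$ under $\nu_x(\cdot\,|S_x)$. Consider
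\begin{align*}
A&=\{y\in S_x: F_x(y)\ge\mu(x)\},\\
A'&=\{y'\in S_{x'}:F_{x'}(y')\le\mu(x'),\ |\langle a'-a,y'-x'\rangle|\le2\lambda/\sqrt\alpha\}.
\end{align*}
Then $\nu_x(A)\ge\alpha/2$, and $\nu_{x'}(A')\ge\alpha/4$ by Chebyshev's inequality. Any two Borel sets satisfy $\nu_0(B)\nu_0(B')\le\exp(-\operatorname{dist}(B,B')^2/4)$, in every dimension \cite{Maurey}. Applied to $A-x$ and $A'-x'$, this provides $y\in A$ and $y'\in A'$ with $|y-y'|\le s_\alpha$. For these points,
\begin{align*}
\mu(x')-\mu(x)&\ge F_{x'}(y')-F_x(y)=D+\langle a,x'-x\rangle-\langle a'-a,y'-x'\rangle\\
&\ge\langle a(x),x'-x\rangle-\eps-2\lambda/\sqrt\alpha .
\end{align*}

\emph{Step 3.} Orient $\gamma$ so that $\oint_\gamma\langle a,du\rangle\ge0$. By traversing it repeatedly we may assume that its length is at least $1$. Divide it into $J\le2\len(\gamma)$ arcs of length at most $1$, and add up the inequalities of Step 2 for their endpoints. The medians cancel. The Riemann sum differs from the line integral by at most $\lambda J$. Hence $\kappa\le2(\eps+2\lambda/\sqrt\alpha+\lambda)$.
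\end{proof}

Conversely, a field with small circulation is close to a gradient. The proof adapts Rockafellar's construction of a potential from cyclic monotonicity \cite{Rock}.

\begin{lem}\label{lem:pot}
Under Assumptions \ref{as:G} there is a locally Lipschitz function $\Phi$ on $\R^d$, bounded above, such that for almost every $u$ and all $x\in X$,
\[
|\nabla\Phi(u)-V(x)|\le C_\Lambda(\kappa+L_2|u-x|).
\]
\end{lem}

\begin{proof}
By (A2) and (A3), $V$ is $\Lambda L_2$-Lipschitz on $X$. Moreover, its integral along the curve from $x$ to $x'$ given by (A3) differs from $\langle V(x),x'-x\rangle$ by at most $\Lambda^2L_2|x-x'|^2$. Put $p(r)=\Lambda\kappa r+\Lambda^2L_2r^2$. It follows that
\[
\sum_{j<J}\big[\langle V(x_j),x_{j+1}-x_j\rangle-p(|x_{j+1}-x_j|)\big]
\]
is nonpositive for every chain $x_0,\dots,x_J$ in $X$ with $x_J=x_0$. Therefore its supremum $\Psi(x)$ over chains from a fixed base point to $x$ is finite. Adding one step to a chain gives
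\begin{equation}\label{eq:Psi}
\Psi(x)\ge\Psi(x')+\langle V(x'),x-x'\rangle-p(|x-x'|),\qquad x,x'\in X.
\end{equation}
In particular $\Psi$ is continuous. Define
\[
\Phi(u)=\max_{x'\in X}\big\{\Psi(x')+\langle V(x'),u-x'\rangle-2p(|u-x'|)\big\}.
\]
This function is locally Lipschitz and bounded above.

Let $x'$ attain the maximum, let $x\in X$, and put $s=|u-x'|$ and $r=|u-x|$. Comparing $x'$ with $x$ and using \eqref{eq:Psi}, we find
\[
2p(s)\le2p(r)+p(r+s)+\Lambda L_2\,r(r+s).
\]
If $s>10r$, the right side is at most $(0.2+1.21+0.11)p(s)<2p(s)$. Hence $s\le10r$. The function in braces touches $\Phi$ from below at $u$. So, if $\Phi$ is differentiable at $u$, then $|\nabla\Phi(u)-V(x')|\le2p'(s)$. Finally $|V(x')-V(x)|\le11\Lambda L_2r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Write $a=V(x)$ and $Q_Y=N(Y+a,I)$. Let $X^+\subset\D$ be the closed $1/(2L_1)$-neighbourhood of $X$. By Lemma \ref{lem:shift} with $t=1$ and a Gaussian tail bound,
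\begin{equation}\label{eq:Q}
\E_{f_0}d_{TV}(H_\#Q_Y,\Gamma_{f_0})+\E_{f_0}Q_Y(\R^d\setminus X^+)\lesssim\omega .
\end{equation}

(i) Outside an event of probability $O(\omega)$, condition (A2) gives
\[
d_{TV}\big(N(Y+V(Y),I),Q_Y\big)\le L_2|\eta|.
\]
Take expectations and use \eqref{eq:Q}.

(ii) Let $\Pi$ be a prior with maximal risk $r$, and let $\rho=G_\#\Pi$. Then $P_Y=G_\#\Pi(\cdot\,|Y)$, and \eqref{eq:Q} gives $\E_{f_0}d_{TV}(P_Y,Q_Y)\le r+C\omega$ for all $f_0\in\Theta$. By Markov's inequality, Lemma \ref{lem:circ}(i) applies to every closed curve in $X$, with the field $V$, $\delta=4(r+C\omega)$ and $\lambda=L_2\le\omega$. This is the first assertion.

For the second, suppose that $r+C\omega\le1-4\alpha$ with $\alpha>0$. Then $d_{TV}(P_Y,Q_Y)\le1-2\alpha$ with probability at least $2\alpha$. So Lemma \ref{lem:circ}(ii) applies, with $k$ the $(1-\alpha)$-quantile of $N(0,1)$, and bounds $\kappa$ in terms of $\alpha$ alone. Hence $\omega\to0$ and $\kappa\to\infty$ force $\RB\to1$.

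(iii) Take $\Phi$ from Lemma \ref{lem:pot}, and let $\tilde P$ have density proportional to $e^{\Phi(u)-|u-Y|^2/2}$. Its relative entropy $\mathcal E$ with respect to $Q_Y$ is finite. As in \cite{KGB,K1} we bound it by the logarithmic Sobolev inequality:
\[
\mathcal E\le\tfrac12\int|\nabla\Phi-a|^2d\tilde P\le C_\Lambda\Big(\kappa^2+L_2^2\int|u-x|^2\tilde P(du)\Big).
\]
The variational formula for entropy, with the test function $|u-Y-a|^2/4$, gives $\int|u-Y-a|^2d\tilde P\le4\mathcal E+2d$. If $\omega$ is small in terms of $\Lambda$, we conclude that
\[
\mathcal E\le C_\Lambda\big(\kappa^2+L_2^2(d+|a|^2+|\eta|^2)\big).
\]
Pinsker's inequality then gives $\E_{f_0}d_{TV}(\tilde P,Q_Y)\le C_\Lambda(\kappa+\omega)$.

Now let $\rho$ be the probability measure proportional to $e^{\Phi}\mathbf 1_{X^+}du$, and let $\Pi=H_\#\rho$. Then $P_Y$ is $\tilde P$ conditioned on $X^+$, so
\[
d_{TV}(P_Y,Q_Y)\le2d_{TV}(\tilde P,Q_Y)+Q_Y(\R^d\setminus X^+).
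\]
The claim follows from \eqref{eq:Q}.
\end{proof}

\begin{rem}\label{rem:mle}
By \eqref{eq:conc} with $s=1$ and $t=0$, the laws $N(H(Y),\Sigma)$ and $N(\bar f+\frac12\Delta H(x),\Sigma)$ are within $O(\omega)$ in expected total variation. By Lemma \ref{lem:shift} with $t=\frac12$, \eqref{eq:Q} therefore holds for the target $N(H(Y),\Sigma)$ with $V/2$ in place of $V$. The rest of the proof is unchanged.
\end{rem}

\section{Application in an Inverse Medium Problem}\label{sec:medium}

\subsection{Forward Model}
We take the model of \cite[Section 4]{Lu}. Let $\Omega=(0,1)^2$, let $g_0\in C(\overline\Omega)$ and $g\in C(\partial\Omega)$ be strictly positive, and consider
\begin{equation}\label{eq:pde}
-\Delta u+qu=g_0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .
\end{equation}
Discretise by the five point scheme with mesh size $h=1/N$. There are $d=(N-1)^2$ interior nodes, and we write $i\sim j$ for adjacent ones. The scheme reads
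\[
M_qu=b,\qquad M_q=A_h+\diag(q).
\]
Here $(A_h)_{ii}=4h^{-2}$, $(A_h)_{ij}=-h^{-2}$ for $i\sim j$, the other entries vanish, and the positive vector $b$ collects the source and boundary data. The unknown is $q\in\R^d$. Products and quotients of vectors are taken entrywise.

Let $\F=\{q:M_q\text{ is positive definite}\}$, which contains $[0,\infty)^d$, and let $G(q)=M_q^{-1}b$. For $q\in\F$ the matrix $M_q^{-1}$ has nonnegative entries, so $G(q)>0$. Conversely, if $u>0$ and $M_qu=b$, the identity
\begin{equation}\label{eq:ground}
\langle\theta u,M_q(\theta u)\rangle=\sum_ib_iu_i\theta_i^2+\frac{1}{2h^2}\sum_{i}\sum_{j\sim i}u_iu_j(\theta_i-\theta_j)^2,\qquad\theta\in\R^d,
\end{equation}
shows that $q\in\F$. So $G$ is a diffeomorphism onto $\D=(0,\infty)^d$. With $k(u)=2(4h^{-2}+H(u))/u$, direct differentiation gives
\begin{equation}\label{eq:formulas}
\begin{gathered}
H(u)=\frac{b-A_hu}{u},\qquad \nabla H(u)=-\diag(u)^{-1}M_{H(u)},\\
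\Delta H(u)=\frac{k(u)}u,\qquad V(u)=M_{H(u)}^{-1}k(u).
\end{gathered}
\end{equation}
In particular, after one linear solve, each draw from \eqref{eq:Kstar} costs $O(d)$ operations.

Fix $0\le q_{\min}<q_-<q_+<q_{\max}$. Constants may now depend on these numbers and on $g_0,g$. Uniformly in $q\in[q_{\min},q_{\max}]^d$, we have $\|M_q\|\lesssim d$ and
\begin{equation}\label{eq:max}
c\le G(q)_i\le C,\qquad |M_q^{-1}y|_\infty\lesssim|y|_\infty .
\end{equation}
These follow from the discrete maximum principle \cite{Ciarlet}. For the lower bound, compare with the subsolution $c\exp(\sqrt{q_{\max}}\,s_1)$, where $(s_1,s_2)$ are the coordinates in $\Omega$.

The normalised eigenvectors of $A_h$ are $2h\sin(\pi js_1)\sin(\pi ls_2)$, $1\le j,l<N$, and the corresponding eigenvalues are at least $4(j^2+l^2)$. Hence $(A_h^{-2})_{ii}\lesssim1/d$. Since $M_q^{-1}=(I-M_q^{-1}\diag(q))A_h^{-1}$, it follows that
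\begin{equation}\label{eq:green}
|M_q^{-1}y|\lesssim|A_h^{-1}y|\lesssim\min\big(|y|,\,d^{-1/2}|y|_1\big),\qquad
\|M_q^{-1}\diag(y)\|_{\HS}\lesssim d^{-1/2}|y| .
\end{equation}

\begin{lem}\label{lem:verify}
Let $\Theta=[\underline q,\overline q]^d\subset[q_{\min},q_{\max}]^d$. Then $G(\Theta)$ is convex, and Assumptions \ref{as:G} hold with $L_1=C\sqrt d$, $L_2=Cd^{3/2}$ and $\Lambda=1$. In particular $\omega_n\lesssim d/\sqrt n$ for $n\ge d^2$.
\end{lem}

\begin{proof}
The set $G(\Theta)=\{u>0:\underline q\,u\le b-A_hu\le\overline q\,u\}$ is defined by linear inequalities, so it is convex.

Let $q\in\Theta$, $x=G(q)$, $M=M_q$ and $u=x+v$, where $|v|\le c/\sqrt d$ with $c$ small. The entries of $u$ are bounded above and away from zero, and
\begin{equation}\label{eq:p}
p:=H(u)-q=-Mv/u .
\end{equation}
Thus $|p|\lesssim d|v|$. By \eqref{eq:formulas},
\[
\nabla H(x)^{-1}\nabla H(u)-I=-M^{-1}\diag(v/u)M+M^{-1}\diag(px/u).
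\]
By \eqref{eq:green} its Hilbert--Schmidt norm is $\lesssim\sqrt d\,|v|$. This is (A1).

Next, $|k(u)-k(x)|+|\Delta H(u)-\Delta H(x)|\lesssim d|v|$ and $\|\nabla H(x)^{-1}\|\lesssim1$. This takes care of the second term in (A2). For the first, note that
\[
(M+\diag(p))(V(u)-V(x))=k(u)-k(x)-pV(x),\qquad \|M^{-1}\diag(p)\|\le\tfrac12 .
\]
It therefore suffices to prove $|M^{-1}(pV(x))|\lesssim d^{3/2}|v|$.

Put $\theta=V(x)/x$, so that $|\theta|_\infty\lesssim d$ by \eqref{eq:max}. From \eqref{eq:p} we get $px=-Mv-pv$, and hence
\[
-pV(x)=\theta pv+M(\theta v)+y,\qquad y_i=h^{-2}\sum_{j\sim i}(\theta_j-\theta_i)v_j .
\]
After applying $M^{-1}$, the first two terms have norm $\lesssim d|v|$. Since $\langle V(x),MV(x)\rangle\lesssim|k(x)|^2\lesssim d^3$, the identity \eqref{eq:ground} gives $\sum_i\sum_{j\sim i}(\theta_i-\theta_j)^2\lesssim d^2$. By Cauchy--Schwarz, $|y|_1\lesssim d^2|v|$. Then \eqref{eq:green} gives $|M^{-1}y|\lesssim d^{3/2}|v|$.
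\end{proof}

Lemmas \ref{lem:shift} and \ref{lem:verify} give $|V|\lesssim d^{3/2}$ on $G(\Theta)$. We now show that the circulation has this maximal order near every smooth medium. Let
\[
\A=\{q\in C^\infty(\overline\Omega):q_-<q<q_+\},
\]
with the $C^\infty$ topology. An element of $\A$ is used as a parameter through its values at the nodes.

\begin{lem}\label{lem:curl}
Every nonempty open set $O\subset\A$ contains a closed curve $(q_t)_{0\le t\le2\pi}$ whose image $\gamma=(G(q_t))_t$ satisfies $\cir(\gamma)\ge c_0d^{3/2}$ for some $c_0>0$ and all large $d$.
\end{lem}

\begin{proof}
\emph{Step 1: the continuum curl does not vanish.} Let $\M_q=-\Delta+q$ with Dirichlet conditions, let $u_q$ solve \eqref{eq:pde}, and put $w_q=\M_q^{-1}(1/u_q)$. Both $u_q$ and $w_q$ depend smoothly on $q$ as elements of $C(\overline\Omega)$. Fix $q\in O$ and omit the subscript. The derivatives in a direction $p\in C(\overline\Omega)$ are
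\[
\dot u[p]=-\M^{-1}(pu),\qquad \dot w[p]=-\M^{-1}\big(pw+\dot u[p]/u^2\big).
\]
We claim that the continuous bilinear form
\[
\mathcal C(p_1,p_2)=\int_\Omega\big(\dot w[p_1]\,\dot u[p_2]-\dot w[p_2]\,\dot u[p_1]\big)
\]
on $C(\overline\Omega)$ is not zero.

By interior regularity, $\theta=w/u$ lies in $C^1(\Omega)\cap H^2_{\rm loc}(\Omega)$. It is positive in $\Omega$ and vanishes on $\partial\Omega$. So there is $\chi\in C_c^\infty(\Omega)$ with $\int\chi^2\partial_1\theta\ne0$. For large $l$ take
\[
e_1=\chi\cos(ls_1),\qquad e_2=\chi\sin(ls_1),\qquad p_j=-(\M e_j)/u .
\]
Then $\dot u[p_j]=e_j$, and the product rule gives
\[
\dot w[p_j]=\theta e_j+\M^{-1}y_j,\qquad y_j=2\nabla\theta\cdot\nabla e_j+(\Delta\theta-u^{-2})e_j .
\]
Hence $\mathcal C(p_1,p_2)=\int(y_1\M^{-1}e_2-y_2\M^{-1}e_1)$.

As $l\to\infty$, the functions $\M e_j-l^2e_j$ tend to zero weakly in $H^{-1}(\Omega)$. Since $\M^{-1}:H^{-1}\to L^2$ is compact, $l^2\M^{-1}e_j=e_j+o(1)$ in $L^2$. Also $y_1/l=-2e_2\partial_1\theta+o(1)$ and $y_2/l=2e_1\partial_1\theta+o(1)$ in $L^2$. Therefore
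\[
l\,\mathcal C(p_1,p_2)\longrightarrow-2\int\chi^2\partial_1\theta\neq0,
\]
which proves the claim.

By density there are polynomials $p_1,p_2$ with $\mathcal C(p_1,p_2)\ne0$. Put $q_t=q+r(p_1\cos t+p_2\sin t)$. By Green's theorem,
\[
\mathcal J:=\int_0^{2\pi}\!\!\int_\Omega w_{q_t}\,\partial_tu_{q_t}\,ds\,dt=\pi r^2\,\mathcal C(p_1,p_2)+O(r^3).
\]
Fix $r>0$ so small that the curve lies in $O$ and $\mathcal J\ne0$.

\emph{Step 2: discretisation.} The five point scheme converges uniformly for continuous data. Indeed, it is stable in the maximum norm and consistent on polynomials. Any $U$ with $U,\Delta U\in C(\overline\Omega)$ is approximated by polynomials, uniformly together with its Laplacian: first approximate $\Delta U$, then correct the boundary values by a harmonic polynomial (Walsh's theorem), and use the maximum principle.

Consequently, for each $t$ and uniformly over the nodes,
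\[
G(q_t)\to u_{q_t},\qquad \partial_tG(q_t)=-M_{q_t}^{-1}\big(G(q_t)\,\partial_tq_t\big)\to\partial_tu_{q_t},\qquad h^2V(G(q_t))\to8w_{q_t}.
\]
All three sequences are uniformly bounded by \eqref{eq:max}. Dominated convergence gives $h^4\oint_\gamma\langle V,du\rangle\to8\mathcal J$. Since $\len(\gamma)\lesssim\sqrt d$ and $h^{-4}\asymp d^2$, the lemma follows.
\end{proof}

\subsection{Bayesian Inverse Problem}
We observe $Y_n=G(q_0)+n^{-1/2}\eta$ and take $\Theta=[q_-,q_+]^d$.

\begin{thm}\label{thm:medium}
For all sufficiently large $d$ and all $n\ge1$,
\[
\RF\asymp\min\Big(1,\sqrt{\frac{d^2}n}\Big),\qquad \RB\asymp\min\Big(1,\sqrt{\frac{d^3}n}\Big).
\]
The first rate is attained by $K^*$. The second is attained by every product prior on $[q_{\min},q_{\max}]^d$ whose factors have uniformly Lipschitz log-densities. The lower bound for $\RF$ also holds with $d_K$ in place of $d_{TV}$, and so does the lower bound for $\RB$ when $n\le d^4$.
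\end{thm}

Thus, as $d\to\infty$ and for either distance, some prior satisfies the BvM theorem if and only if $d^3/n\to0$, and some procedure does if and only if $d^2/n\to0$. The failure of priors is not due to rough media in $\Theta$, as the next result shows. Its second part is a category statement in the spirit of Freedman \cite{Freedman}.

\begin{thm}\label{thm:smooth}
Let $d=d_n\to\infty$ and let $\Pi_n$ be arbitrary priors on $[0,\infty)^d$.
\begin{itemize}
\item[(i)] If $\sup_{q_0\in O}\E_{q_0}d_K(\Pi_n(\cdot\,|Y_n),\Gamma_{q_0})\to0$ for some nonempty open $O\subset\A$, then $d^3/n\to0$.
\item[(ii)] If $d^3/n\to\infty$, then $\limsup_n\E_{q_0}d_{TV}(\Pi_n(\cdot\,|Y_n),\Gamma_{q_0})=1$ for all $q_0$ outside a meagre subset of $\A$.
\end{itemize}
\end{thm}

\begin{rem}
Convergence in $d_K$ says that the quantile intervals for all linear functionals $\langle\psi,q\rangle$ agree asymptotically with the efficient confidence intervals. For $d^2\ll n\lesssim d^3$ the intervals produced by $K^*$ have this property, and in particular they have asymptotically exact coverage. No posterior has this property.
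\end{rem}

\subsection{Proof of Theorems \ref{thm:medium} and \ref{thm:smooth}}
From now on $\omega=d/\sqrt n$ and $\tau=\omega\sqrt d=\sqrt{d^3/n}$. The distance $d_K$ is not invariant under $G$. To pass through the nonlinearity we use the fact that one dimensional marginals control quadratic forms.

\begin{lem}\label{lem:quad}
Let $\xi$ be a random vector whose law is within $t$ of $N(0,I)$ in $d_K$. For every symmetric matrix $A$ with $\|A\|_{\HS}\le1$ and every $\eps\in(0,1)$,
\[
\P\big(|\langle\xi,A\xi\rangle-\tr A|>\eps\sqrt d\big)\le C_\eps(t+1/d).
\]
\end{lem}

\begin{proof}
Write $A=(A_++d^{-1/2}I)-(A_-+d^{-1/2}I)$, where $A_\pm$ are the positive and negative parts. Both brackets have trace in $[\sqrt d,2\sqrt d]$ and Hilbert--Schmidt norm at most $2$. So it suffices to bound $\P(|r-1|>\eps/4)$, where $r=\langle\xi,A_0\xi\rangle$ and $A_0\ge0$ satisfies $\tr A_0=1$, $\|A_0\|_{\HS}^2\le4/d$.

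For an independent $\zeta\sim N(0,A_0)$ and $j=1,2$ we have
\[
(1+jr)^{-1/2}=\E_\zeta\exp\big(-j\langle\zeta,\xi\rangle^2/2\big).
\]
The function $y\mapsto e^{-jy^2/2}$ has total variation $2$. Hence $\E(1+jr)^{-1/2}$ is within $2t$ of its value for Gaussian $\xi$.

In terms of $s=(1+r)^{-1/2}$, we have $(1+2r)^{-1/2}=s/\sqrt{2-s^2}$, which is strictly convex on $[0,1]$. Subtract its tangent at $s=2^{-1/2}$ and call the result $\chi(r)$. Then $0\le\chi(r)\lesssim(r-1)^2$, and $\chi(r)\ge c_\eps>0$ when $|r-1|>\eps/4$. For Gaussian $\xi$, $\E(r-1)^2\le8/d$. Therefore $\E\chi(r)\lesssim t+1/d$ for our $\xi$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:half}
For every nonempty open $O\subset\A$ there are $c,C>0$ such that, if $d\ge C$ and $Cd^2\le n\le d^4$, every prior $\Pi$ on $\F$ satisfies
\[
\delta:=\sup_{q_0\in O}\E_{q_0}d_K\big(\Pi(\cdot\,|Y_n),\Gamma_{q_0}\big)\ge c\min(1,\tau).
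\]
\end{lem}

\begin{proof}
Fix $q_0\in O$, and let $x=G(q_0)$, $M=M_{q_0}$ and $a=V(x)/\sqrt n$. For $q\in\F$ put
\[
z=\sqrt n\,(G(q)-x),\qquad w=\sqrt n\,\nabla G(q_0)(q-q_0),\qquad \xi=w-\eta .
\]
The relations $M(G(q)-x)=-(q-q_0)G(q)$ and $q-q_0=-n^{-1/2}(Mw)/x$ give the exact identity
\[
z=w+B(z,w),\qquad B(z,w):=n^{-1/2}M^{-1}\diag(z/x)Mw .
\]
By \eqref{eq:green}, $\|B(z,\cdot)\|_{\HS}\lesssim\omega d^{-1/2}|z|$. For the standard basis $(\mathbf e_j)$, this bound and \eqref{eq:formulas} give
\[
\sum_{j,l}|B(\mathbf e_j,\mathbf e_l)|^2\lesssim\omega^2,\qquad \sum_jB(\mathbf e_j,\mathbf e_j)=a/2 .
\]
By Markov's inequality there is an event of probability at least $\frac12$ on which the posterior law of $\xi$ is within $4\delta$ of $N(0,I)$ in $d_K$, and
\[
|\eta|\lesssim\sqrt d,\qquad \|B(\eta,\cdot)\|+\|B(\cdot,\eta)\|+|B(\eta,\eta)-a/2|\lesssim\omega .
\]

Let $\eps\in(0,1)$. We claim that on this event, provided $d$ and $n/d^2$ are large in terms of $\eps$,
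\begin{equation}\label{eq:transfer}
\Pi\big(|\langle e,z-w-a\rangle|>\eps\tau\,\big|\,Y_n\big)\le C_\eps(\delta+1/d)\qquad\text{for all }|e|=1 .
\end{equation}
To see this, decompose
\[
z-w-a=\big[B(\xi,\xi)-\tfrac a2\big]+\big[B(\xi,\eta)+B(\eta,\xi)\big]+\big[B(\eta,\eta)-\tfrac a2\big]+B(z-w,w).
\]
We check that the component of each term along $e$ is at most $\eps\tau/4$ in modulus, outside a set of posterior probability $C_\eps(\delta+1/d)$.
\begin{itemize}
\item For the first term this is Lemma \ref{lem:quad}, applied to a quadratic form of Hilbert--Schmidt norm $O(\omega)$.
\item The second gives a linear functional of $\xi$ of norm $O(\tau/\sqrt d)$. We use the $d_K$ bound and Chebyshev's inequality for $N(0,I)$.
\item The third is $O(\tau/\sqrt d)$.
\item For the fourth, Lemma \ref{lem:quad} with $A=d^{-1/2}I$ lets us assume $|w|\lesssim\sqrt d$. Then $|z-w|=|B(z,w)|\lesssim\omega|z|$. As $\omega$ is small, this gives $|z-w|\lesssim\tau$, and so $|B(z-w,w)|\lesssim\omega\tau$.
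\end{itemize}
This proves \eqref{eq:transfer}.

Now apply Lemma \ref{lem:circ} to $\rho=(\sqrt n\,G)_\#\Pi$, the field $a$, and the curve of Lemma \ref{lem:curl} dilated by $\sqrt n$. Here $\kappa\ge c_0\tau$ and $\lambda=L_2/n\lesssim\tau/d\le d^{-1/2}$. The variable $u-y-a$ of that lemma equals $\xi+(z-w-a)$. By \eqref{eq:transfer}, part (i) gives
\begin{equation}\label{eq:small}
\min(1,c_0\tau)\le C_1\eps\tau+C_\eps'(\delta+1/d+\tau/d).
\end{equation}
If $4\delta+C_\eps(\delta+1/d)\le\frac14$, then part (ii), with $\alpha=\frac14$ and $k=\eps\tau$, gives
\begin{equation}\label{eq:large}
c_0\tau\le C_1(1+\eps\tau).
\end{equation}
The constant $C_1$ is universal. Let $T=4C_1/c_0$ and fix $\eps$ with $C_1\eps\le\frac12\min(c_0,1/T)$.

If $\tau\ge T$, then \eqref{eq:large} is false, so $\delta\gtrsim1$ for large $d$. If $\tau<T$, then \eqref{eq:small} gives $\tau\lesssim\delta+1/d+\tau/d$. Since $n\le d^4$ implies $1/d\le\tau/\sqrt d$, we get $\delta\gtrsim\tau$ for large $d$.
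\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:medium}]
\emph{Upper bounds.} The bound for $K^*$ follows from Theorem \ref{thm:main}(i) and Lemma \ref{lem:verify}.

For a product prior with factors $\pi_i$ we may assume $n\ge d^3$. Let $Q$ be $N(Y_n,n^{-1}I)$ conditioned on the convex set $\mathcal K=G([q_{\min},q_{\max}]^d)$. The posterior of $u=G(q)$ is proportional to $e^WQ$, where
\[
W(u)=\sum_i\log\pi_i(H_i(u))+\log|\det\nabla H(u)| .
\]
By (A1), $|\nabla W|\lesssim\sqrt d\,\|\nabla H\|+\sqrt d\,L_1\lesssim d^{3/2}$ almost everywhere on $\mathcal K$. Conditioning on a convex set preserves the Gaussian logarithmic Sobolev inequality \cite{BGL}. With Pinsker's inequality, this shows that the posterior of $u$ is within $O(\tau)$ of $Q$ in total variation.

By \eqref{eq:p}, $\mathcal K$ contains $\{u:|u-x|_\infty\le c/d\}$. Removing the conditioning therefore costs at most $2d\exp(-cn/d^2)\lesssim\tau$ in expectation. Shifting the mean by $V(x)/n$ costs at most $|V(x)|/\sqrt n\lesssim\tau$. Lemma \ref{lem:shift} with $t=1$ completes the bound.

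\emph{Lower bound for $\RF$, in $d_K$.} Let $\varphi$ be the unit principal eigenvector of $A_h$. Colour the nodes like a chessboard, and let $\mathcal B$ be a colour class with $\sum_{i\in\mathcal B}\varphi_i^2\ge\frac12$. Let $x_*$ be the image under $G$ of the centre of $\Theta$, and let $t=\min(n^{-1/2},c/d)$ with $c$ small. For $\zeta\in\{\pm1\}^{\mathcal B}$, extended by zero, put $u=x_*+t\zeta$ and $q=H(u)$. By \eqref{eq:p}, $q\in\Theta$.

Draw $\zeta$ uniformly, generate $Y_n$ from $q$, and draw $\zeta'$ independently from the conditional law of $\zeta$ given $Y_n$. Define $u',q'$ from $\zeta'$, and write $M=M_q$, $M'=M_{q'}$. The differences $\zeta_i-\zeta_i'$, $i\in\mathcal B$, are independent and centred. Each is nonzero with probability at least $c$, because $t\sqrt n\le1$. Since $(\zeta',Y_n)$ has the law of $(\zeta,Y_n)$, the maximal $d_K$-risk of any procedure is at least $\frac12\E\,d_K(\Gamma_q,\Gamma_{q'})$.

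For $y\in\R^d$, the functional $\langle\diag(u)M^{-1}y,\cdot\rangle$ has variance $|y|^2/n$ under $\Gamma_q$ and $|Ty|^2/n$ under $\Gamma_{q'}$. Here
\[
T=M'\diag(u/u')M^{-1}=I+E,\qquad E=\Big[M'\diag\Big(\frac{u-u'}{u'}\Big)+\diag(q'-q)\Big]M^{-1}.
\]
We have $q'-q=M'(u-u')/u$. Hence $|Ey|\lesssim td\,|A_h^{-1}y|$, and $\|E\|\le\frac12$. Whatever their means, two univariate normal laws with variance ratio $\sigma^2\in[\frac14,4]$ are at Kolmogorov distance $\gtrsim|\sigma^2-1|$, as one sees from an interval centred at the mean of the narrower law. Thus
\[
d_K(\Gamma_q,\Gamma_{q'})\gtrsim\|T^TT-I\| .
\]

We test this matrix on $e=M\varphi$ and $v=(\zeta-\zeta')\varphi$, both of norm $O(1)$. No two nodes of $\mathcal B$ are adjacent, so
\[
(Ee)_i=t\,M'_{ii}\,(1/u_i+1/u_i')\,v_i,\qquad i\in\mathcal B .
\]
It follows that
\[
\langle Te,Tv\rangle-\langle e,v\rangle=\langle Ee,v\rangle+\langle Te,Ev\rangle\ge td\,\big(c|v|^2-C|A_h^{-1}v|\big).
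\]
Now $\E|v|^2\gtrsim1$, while $\E|A_h^{-1}v|^2=\sum_i(A_h^{-2})_{ii}\E v_i^2\lesssim1/d$. For large $d$ the risk is therefore $\gtrsim td\asymp\min(1,\omega)$.

\emph{Lower bound for $\RB$.} Take $C$ from Lemma \ref{lem:half} with $O=\A$. For $n\le Cd^2$, the bound just proved for all procedures suffices. For $Cd^2\le n\le d^4$ we use Lemma \ref{lem:half}. Both bounds hold in $d_K$. For $n>d^4$, Theorem \ref{thm:main}(ii) and Lemma \ref{lem:curl} give $\RB\ge c\tau-C\tau/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
First suppose that $n/d^2$ is bounded. Averaged over the data, $\Gamma_{q_0}$ is the law of $q_0-n^{-1/2}(M_{q_0}w)/G(q_0)$ with $w\sim N(0,2I)$. Each coordinate has variance $\gtrsim d^2/n$, and so is negative with probability at least $c$. The posterior gives this event probability zero. Hence the $d_K$-risk is at least $c$. Moreover, the coordinates on a sublattice of spacing three are independent. So $\E_{q_0}\Gamma_{q_0}([0,\infty)^d)\to0$, and the total variation risk tends to $1$.

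(i) Along a subsequence on which $d^3/n$ is bounded below, we eventually have $n\le d^4$. The preceding paragraph and Lemma \ref{lem:half} then keep the supremum over $O$ away from zero.

(ii) Let $r_n(q_0)$ be the total variation risk, which is continuous on $\A$. We claim that $\sup_Or_n\to1$ for every nonempty open $O\subset\A$. Along subsequences with $n/d^2$ bounded, this was shown above. Along subsequences with $n/d^2\to\infty$, it follows from Theorem \ref{thm:main}(ii), applied with $\Theta$ equal to the curve of Lemma \ref{lem:curl}. This proves the claim. Consequently each closed set
\[
\{q_0\in\A: r_n(q_0)\le1-1/m\ \text{ for all }n\ge m\},\qquad m=1,2,\dots,
\]
has empty interior. Their union is meagre, and it contains every $q_0$ with $\limsup_nr_n(q_0)<1$.
\end{proof}

\end{document}
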